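# Limits of Closed-Form Uncertainty Bounds in Reproducing Kernel Hilbert Spaces: A Patchworking Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal uncertainty bound for a function of known RKHS norm, observed under bounded noise, costs one convex program per query. We ask whether a closed-form bound can come close to it, and show that in the worst case none can, already for the squared-exponential kernel on a square. We construct $d$ samples for which the optimal bound certifies a constraint on all but an exponentially small part of the square, whereas every closed form of polynomial size certifies only an exponentially small part. This holds after arbitrary off-line processing of the data, and size $2^{\Theta(d)}$ is necessary and sufficient. Next, we show that formulas that are explicit in the outputs cannot approximate the optimal width within any finite factor. Finally, finding a certified point in a box is proved NP-hard, and certifying the whole box coNP-hard. The common source of these results is an embedding of arbitrary linear programs into two-dimensional datasets.

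## I. Introduction

We study deterministic bounds on the values of an unknown function, given noisy samples, a bound on the noise, and a bound on its norm in a reproducing kernel Hilbert space (RKHS). Scharnhorst, Maddalena, Jiang and Jones [1] showed that the tightest such bound is the value of a finite convex program, which has to be solved anew at each query point. They also gave a closed-form alternative, whose average width in their experiments is less than ten times the optimal one. Other closed forms appear in [2]–[4]. Most recently, Lahr et al. [5], [6] expressed the optimal bound as an infimum of Gaussian-process-type formulas, with the best parameters depending on the query.

As noted in [6], the earlier bounds for pointwise noise are either conservative or require constrained or non-smooth optimization. To our knowledge, no result has excluded a better formula. Parametric programs arising in learning can have exponentially many pieces [7], [8]. However, those examples let the input dimension grow with the number of samples and concern exact solution paths, which may have much simpler approximations [7]. They do not rule out a nearly optimal formula for a standard kernel in low dimension.

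**Contributions:** All results concern the squared-exponential kernel with two-dimensional inputs, as in Examples 1 and 2 of [1].

1. We construct a dataset on which the optimal bound certifies almost the whole domain, while every closed form of polynomial size certifies almost none of it (Theorem 1). The exponential size that is needed also suffices (Proposition 1).
2. We show that no formula of subexponential size in the outputs approximates the optimal width within a finite factor, even when the ground-truth is zero (Theorem 2).
3. We prove that optimizing under the optimal bound is NP-hard and that verifying it over a box is coNP-hard (Theorem 3).

The main tool is Theorem 4, which turns each inequality of a suitably arranged linear program into one sample in the plane.

**Relevance for automatic control:** In safe learning and real-time optimization, an unknown constraint $f^\star(x)\le0$ is replaced by $U(x)\le0$, where $U$ is an upper bound. Closed forms are preferred because they fit inside an outer optimization. Theorem 1 shows that this choice can discard nearly all admissible decisions, whichever formula is used. Theorem 3 shows that keeping the optimal bound makes the outer problem intractable with only two decision variables. It also limits the extension to uncertain inputs proposed in [1, Sec. VII].

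**Notation:** $\mathbb N$ includes zero. Points of the plane are written $x=(\xi_1,\xi_2)$, and $x^\alpha=\xi_1^{\alpha_1}\xi_2^{\alpha_2}$. For inputs $X=\{x_1,\dots,x_d\}$, the kernel matrix is $K_{XX}$, and $K_{Xx}=K_{xX}^\top$ is the column with entries $k(x,x_i)$. Fractions of a domain refer to area. The letter $c$ denotes a positive absolute constant.

## II. Preliminary: Envelopes and closed forms

Let $\Omega=[-1,1]^2$, and let $\mathcal H$ be the RKHS of $k(x,x')=\exp(-\|x-x'\|^2/(2\ell^2))$. An *instance* consists of a lengthscale $\ell$, bounds $\Gamma,\bar\delta>0$, distinct inputs $x_1,\dots,x_d\in\Omega$, and outputs $y\in\mathbb R^d$. The functions consistent with it form the set

$$\mathcal F=\{f\in\mathcal H:\ \|f\|_{\mathcal H}\le\Gamma,\ |f(x_i)-y_i|\le\bar\delta\ \text{ for all } i\}.$$

In every instance constructed below, some function satisfies all these inequalities strictly. The optimal bounds of [1] are

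$$\mathrm C(x)=\max_{f\in\mathcal F}f(x),\qquad \mathrm B(x)=\min_{f\in\mathcal F}f(x).$$

Any member of $\mathcal F$ could be the ground-truth, so every valid deterministic upper bound satisfies $U\ge\mathrm C$.

To make statements about all closed forms, we use parallel algebraic decision trees.

**Definition 1 (Schemes and certifiers):** An *$(L,S,D)$-scheme* examines a real vector in $L$ rounds. In each round it selects at most $S$ real polynomials of degree at most $D$, depending arbitrarily on the earlier rounds, and learns their signs at that vector. It then accepts or rejects. A *certifier* for an instance is a scheme that examines $(x,K_{Xx})$ and accepts only points with $\mathrm C(x)\le0$.

The polynomials may depend on the instance in any way, so off-line computation is free. The closed forms of [1, Prop. 3] and [2]–[4], and those of [5], [6] with fixed parameters, all have the shape

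$$U(x)=a^\top K_{Xx}+\|M_1K_{Xx}\|_1+\beta\sqrt{1-K_{xX}M_2K_{Xx}},\tag{1}$$

where $M_1$ has at most $d+1$ rows. The test $U(x)\le0$ is a $(2,d+1,2)$-certifier: one round resolves the absolute values, and a second resolves the square root by squaring. The minimum of $n$ such bounds gives a $(2,n(d+1),2)$-certifier.

Some iterative methods are covered as well. Consider $T$ proximal-gradient or ADMM steps on the dual problem of [1], with the norm multiplier, step sizes and starting point fixed off-line. Each step is affine once $2d$ signs are known, so the resulting bound gives a $(T+2,2d,2)$-certifier.

## III. Lower bounds for closed forms

### A. The certified region

Our main result compares the regions on which the constraint $f^\star\le0$ can be guaranteed.

**Theorem 1 (Certification gap):** *For every sufficiently large $d$ there is an instance with $d$ samples such that:*

*(a) $\mathrm C(x)\le-\bar\delta$ on a fraction at least $1-2^{-cd}$ of $\Omega$;*

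*(b) every $(L,S,D)$-certifier accepts a fraction at most $\big(2S(d+2)^D\big)^L\,2^{-cd}$ of $\Omega$.*

The proof is in Appendix C-B. In this instance, $\mathrm C$ is positive along exponentially many lines through the origin, outside a thin strip, and negative on most of the area between them. A certifier must avoid every one of these lines, but it can change its decision only a limited number of times.

Certifying even one percent of $\Omega$ therefore requires $L(\log S+D\log d)$ to grow linearly with $d$. In particular, one needs exponentially many formulas of type (1), or at least of order $d/\log d$ of the first-order steps described above. For a bounded number of rounds, the next result shows that this is sharp up to the constant in the exponent.

**Proposition 1 (Exponential size suffices):** *Every instance with $\mathcal F\neq\emptyset$ has a $(1,O(d\,3^d),2)$-certifier that accepts exactly the points with $\mathrm C(x)\le0$.*

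*Proof.* We use the standard enumeration of active sets. The points of $X$ are recognized with $d$ tests and looked up, so let $x\notin X$.

For $\sigma\in\{-1,0,1\}^d$, let $I=\{x_i:\sigma_i\ne0\}$, and let $s_\sigma$ be the minimum-norm interpolant of the values $y_i+\sigma_i\bar\delta$ on $I$. Discard $\sigma$ if $\|s_\sigma\|_{\mathcal H}>\Gamma$. Put $k_I(x,x')=k(x,x')-K_{xI}K_{II}^{-1}K_{Ix'}$ and $P_I(x)=k_I(x,x)^{1/2}>0$. Among interpolants of these values with norm at most $\Gamma$, the unique maximizer of $f(x)$ is

$$f_\sigma=s_\sigma+\sqrt{\Gamma^2-\|s_\sigma\|_{\mathcal H}^2}\;k_I(x,\cdot)/P_I(x).$$

Dropping inactive constraints preserves optimality in a convex program, so every maximizer over $\mathcal F$ is one of the $f_\sigma$. Hence $\mathrm C(x)\le0$ if and only if each $f_\sigma$ violates a data constraint or satisfies $f_\sigma(x)\le0$.

Each of these $2d+1$ conditions depends on the sign of an expression $\phi+\beta P_I(x)$, with $\phi$ affine in $K_{Xx}$ and $\beta$ constant. That sign is determined by the signs of $\phi$ and $\phi^2-\beta^2P_I(x)^2$, both of degree at most two. ∎

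### B. The width of the envelope

Theorem 1 says nothing about ratios of widths, because the lower bound in its instance lies far below zero. We now consider the width $\mathrm C(x)-\mathrm B(x)$. Off-line computation on the kernel, the inputs and the query remains free, but the formula must be explicit in the outputs.

**Theorem 2 (No finite width factor):** *For every sufficiently large $d$ and every $R\ge1$, there are $\ell,\Gamma,\bar\delta$, a set $X$ of $d$ inputs, a query $x$, and a segment $Y\subset[-\bar\delta,\bar\delta]^d$ with the following property. Suppose that*

$$\mathrm C(x)-\mathrm B(x)\le W(y)\le R\,\big(\mathrm C(x)-\mathrm B(x)\big)\quad\text{for all outputs } y\in Y,$$

*and that an $(L,S,D)$-scheme examining $(y,\omega)$ decides whether $W(y)\le\omega$. Then $(2SD+1)^L\ge2^{cd}$.*

The proof is in Appendix C-C. The factor $R$ may grow arbitrarily fast with $d$.

All outputs in $Y$ are consistent with $f^\star=0$. On $Y$, the minimum-norm model therefore vanishes, as do the values of the auxiliary quadratic programs in [1, Prop. 3] and [4]. Access to those quantities does not help.

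Linear systems that depend on $y$ are also covered. Suppose a method takes $T$ steps, each consisting of polynomially many rational functions of polynomial degree and polynomially many comparisons. Then $L=O(T)$ and $D=d^{O(T)}$, so any finite factor requires $T$ to be at least of order $\sqrt{d/\log d}$.

**Remark 1 (On the worst-case nature of the instances):** Our instances have a large lengthscale, inputs clustered at many scales, and noise close to its bound. Their numbers have polynomially many digits in Theorems 1 and 3, and exponentially many in Theorem 2. Some extremeness is unavoidable. The map $\mathrm C$ is $(\Gamma/\ell)$-Lipschitz, so a table with $O(1+\Gamma^2/(\ell\bar\delta)^2)$ cells certifies every point with $\mathrm C(x)\le-\bar\delta$. Theorem 1 thus forces $\Gamma/(\ell\bar\delta)$ to be exponentially large.

## IV. Optimization and verification over regions

One could give up closed forms and use $\mathrm C$ directly. Example 2 of [1] minimizes a cost subject to a constraint on $\mathrm C$ by gridding a two-dimensional domain. The next result shows that no efficient method can replace this search in general, unless P = NP. Let $Q=[\tfrac12,1]\times[-\tfrac12,\tfrac12]$.

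**Theorem 3 (Hardness in the plane):** *For instances given by rational numbers in binary:*

*(a) deciding whether $\min_Q\mathrm C\le0$ is NP-hard;*

*(b) deciding whether $\max_Q\mathrm C\le0$ is coNP-hard.*

*Both statements hold under the promise that the extremum has modulus at least $\bar\delta$.*

The proof is in Appendix C-D. The quantity $\max_Q\mathrm C$ is the optimal upper bound at an input known only to lie in $Q$. Thus the tractability established in [1] does not extend to uncertain query inputs, even for a single stage.

## V. On the connections with linear programming

For $m\ge2$, let $\Delta_m=\{\alpha\in\mathbb N^2:\alpha_1+\alpha_2\le m\}$. Cut every unit lattice square along its diagonal of slope $-1$. A *cell* is the vertex set of a resulting triangle that lies in $\Delta_m$.

A matrix with columns indexed by $\Delta_m$ is *planar* if each row is supported on a cell and its rows include all unit vectors and their negatives. Appendix B shows that every bounded linear program can be rewritten in this form. To $z\in\mathbb R^{\Delta_m}$ we associate

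$$\pi_z(x)=z_{m,0}\,\xi_1^m+z_{m-1,1}\,\xi_1^{m-1}\xi_2 .$$

**Theorem 4 (One sample per inequality):** *Let $A$ be a planar integer matrix with $d$ rows and entries bounded in modulus by an integer $M$. Let $\eta\in(0,1]$ be rational, and set $\bar\delta=\eta$. There are $\ell$, $\Gamma$, distinct inputs $x_1,\dots,x_d\in\Omega$, and an affine map $(b,p)\mapsto y$ with the following property.*

*Suppose that $\|b\|_\infty\le M$, that $Z=\{z:Az\le b\}$ is non-empty, and that $p$ is a polynomial of degree at most $m$ with coefficients bounded by $M$. Then the instance is strictly feasible, and the sets*

$$\mathcal F\qquad\text{and}\qquad\{p+\pi_z:z\in Z\}$$

*are within Hausdorff distance $\eta$ in the supremum norm on $\Omega$. If $p=0$ and $b\ge0$, then $0\in\mathcal F$.*

*The construction is rational and takes time polynomial in $d$, $\log M$ and the bit length of $\eta$.*

The proof, in Appendix C-A, combines two known devices. The first is the flat limit of smooth kernels [9], in which the norm constraint acts as a constraint on polynomial degree. The second is Viro's patchworking [10]. After the monomials are weighted suitably, each cell has a region of the plane where only its three monomials matter. We place a sample in that region to impose a prescribed inequality on the three coefficients. A universality result of similar spirit is known for tropical line arrangements [11].

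The programs that we embed also have precedents. The folding in Lemma 3 is that of Ben-Tal and Nemirovski [12], applied to a parabola as in [13]. Theorem 2 uses a variant of the programs of Allamigeon, Benchimol, Gaubert and Joswig [14]. Theorem 3(b) follows the hardness proofs for quadratic programs with one concave direction [15], [16]. Bounding depth by counting oscillations is the method of [17], [18]. Our contribution is the realization of these programs by a standard kernel in the plane, with linearly many samples in Theorems 1 and 2, and the resulting limits on uncertainty bounds.

## VI. Final remarks and future directions

We showed that the gap between optimal and closed-form RKHS bounds cannot be closed, or even bounded, by better formulas. We also showed that the optimal bound is hard to use over regions of the plane, although it is a convex program at each point.

Two questions remain open. The first is whether the certification gap and the hardness results persist for scalar inputs, since our cells need two coordinates. The second is how large the gap can be when both the lengthscale and the domain are fixed.

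## Appendix A: The flat limit

**Lemma 1:** *Let $m\ge2$, $G\ge1$ and $0<\theta\le1$. Set $\ell=4\,m!\,G/\theta$ and $\Gamma=m!\,G\ell^m$.*

*(a) Every $f$ with $\|f\|_{\mathcal H}\le\Gamma$ is within $\theta$ on $\Omega$ of a polynomial of degree at most $m$.*

*(b) Every polynomial $g$ of degree at most $m$ whose coefficients have $\ell_1$-norm at most $G$ is within $\theta$ on $\Omega$ of some $f$ with $\|f\|_{\mathcal H}<\Gamma$.*

*Proof.* We use two standard facts [19, Ch. 4]. Derivatives of order $j$ in a unit direction are bounded by $\|f\|_{\mathcal H}\sqrt{(2j-1)!!}\,\ell^{-j}$. The functions $e^{-\|x\|^2/(2\ell^2)}x^\alpha/(\ell^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$.

For (a), put $j=m+1$. Since $\|x\|^2\le2$ and $(2j-1)!!\le2^jj!$, the remainder of the Taylor polynomial of degree $m$ at the origin is at most

$$\Gamma\ell^{-j}\,2^j/\sqrt{j!}\le4\Gamma\ell^{-j}=\theta .$$

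For (b), take $f=e^{-\|x\|^2/(2\ell^2)}g$. Then $\|f\|_{\mathcal H}\le\sqrt{m!}\,G\ell^m<\Gamma$, and $|f-g|\le G/\ell^2\le\theta$ on $\Omega$. ∎

## Appendix B: Planar layouts and folding

A *two-register program* starts with two values. Each step replaces one of them by a new value, subject to at most two linear inequalities in the new value, the replaced value, and the current value of the other register. Every value is also confined to a bounded interval, which we omit when it is large enough to be redundant. The *outputs* are the possible final pairs.

**Lemma 2 (Layout):** *Each of the following sets equals $\{(z_{m,0},z_{m-1,1}):Az\le b\}$ for a planar system with $m$ even.*

*(a) The outputs of a two-register program with $T$ steps. The system has at most $240T$ rows, which are the constraints of the program, equalities between two variables, and bounds.*

*(b) The projection onto two coordinates of a polytope given by integer inequalities. The system is computable in polynomial time.*

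*Proof.* (a) Let $\mu=\lceil\sqrt T\rceil$ and $m=4\mu$. Take the rectangles $[0,\mu+2]\times[2j,2j+1]$ for $0\le j<\mu$. Join rectangles $j$ and $j+1$ by a unit square, at the left end for even $j$ and at the right end for odd $j$. This gives a winding corridor from the free end of the top rectangle to the right end of the bottom one. Its two walls are disjoint lattice paths in $\Delta_m$. Prolong them horizontally to $(m,0)$ and $(m-1,1)$, and let each carry one register.

The $\mu^2$ corridor squares with abscissae in $[1,\mu+1]$ have one horizontal side on each wall. Assign the steps, in order, to $T$ of these squares. In each, one side is updated and the other is copied. The updated side forms a cell with an endpoint of the copied side, so the inequalities of the step are supported on a cell.

Impose equality along every wall edge that is not updated. Bound all variables, fixing those off the walls to zero. Each lattice point accounts for at most four rows, and $4|\Delta_m|=2(4\mu+1)(4\mu+2)\le60\mu^2\le240T$.

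(b) For $n$ variables, use $n+1$ adjacent horizontal lattice lines as registers. The extra register is an accumulator starting at zero. In each column, replace one register by an integer combination of itself and an adjacent register, and copy the others. As in (a), these equalities are supported on cells. Three such updates swap adjacent registers:

$$(u,v)\to(u+v,v)\to(u+v,u)\to(v,u).$$

For each inequality of the polytope, move the accumulator past all variables while adding up the left-hand side. Impose the inequality as a bound on the accumulator, and reset it. Finally, move the two chosen coordinates to heights 0 and 1, take an even $m$ large enough to contain the layout, and prolong these two lines. Fix unused variables to zero. The layout has polynomial size, and all values admit bounds of polynomial bit length. ∎

Repeating rows increases their number to any larger $d$ without changing the system.

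**Lemma 3 (Folding):** *Let $h_1,\dots,h_r$ be positive integers with $h_i>h_1+\dots+h_{i-1}$, and let $J_i=\{\pm h_1\pm\dots\pm h_i\}$. Over the polytope*

$$a_0=s_0=0,\qquad s_i=s_{i-1}+2h_ia_{i-1}+h_i^2,\qquad |a_i|\le a_{i-1}+h_i\quad(1\le i\le r),\tag{2}$$

*the minimum of $\tau^2-2a_r\tau+s_r$ equals $\operatorname{dist}(\tau,J_r)^2$ for every real $\tau$.*

*Proof.* By induction $|a_i|\le h_1+\dots+h_i$, so $a_{i-1}+h_i>0$. Let $E_i(\tau)$ be the minimum at stage $i$. The best choice of $a_i$ is $\pm(a_{i-1}+h_i)$, with the sign of $\tau$. Substituting it gives $E_i(\tau)=E_{i-1}(|\tau|-h_i)$, with $E_0(\tau)=\tau^2$. The squared distance obeys the same recursion, because $J_i$ is symmetric and its positive part is $J_{i-1}+h_i$. ∎

For a polygon $\Pi$, write $E_\Pi(\tau)=\min_{(a,s)\in\Pi}(\tau^2-2a\tau+s)$. Fix a positive integer $N$ and a rational level $\rho$. Lay out the set $\{(-s,2Na):(a,s)\in\Pi\}$ by Lemma 2. Then apply Theorem 4 with $p=\rho\,\xi_1^m-N^2\xi_1^{m-2}\xi_2^2$ and $M$ large enough. For $x\in\Omega$ with $\xi_1\ne0$, this gives

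$$\big|\,\mathrm C(x)-\xi_1^m\big(\rho-E_\Pi(\tau)\big)\big|\le\eta=\bar\delta,\qquad\tau=N\xi_2/\xi_1.\tag{3}$$

Here $m$ is even, and $\eta$ may be chosen after $m$.

## Appendix C: Derivations

### A. Proof of Theorem 4

Let $n=|\Delta_m|\le d$, $\chi=n(3M)^n$ and $\gamma=\eta/(15M\chi)$. We need Hoffman's bound in the following form [20, Thm. 10.5]. If $Z\ne\emptyset$ and $Az\le b+\sigma\mathbf 1$ with $\sigma\ge0$, then $z$ is within $\ell_\infty$-distance $n\beta\sigma$ of $Z$, where $\beta$ bounds the entries of the inverses of all nonsingular submatrices of $A$. Since $A$ is integral and its rows have $\ell_1$-norm at most $3M$, Cramer's rule allows $n\beta=\chi$.

*Weights.* Write $\alpha_3=\alpha_1+\alpha_2$. For $t\in\mathbb N^3$, define the non-negative integers

$$w_t(\alpha)=\tfrac12\sum_{j=1}^3(\alpha_j-t_j)(\alpha_j-t_j-1).$$

The cells are exactly the zero sets of the $w_t$ with $t_3-t_1-t_2\in\{0,1\}$ and $t_3<m$. Put

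$$w(\alpha)=w_{(m-1,0,m)}(\alpha)+m(m-\alpha_3),\qquad g_z(x)=\sum_{\alpha\in\Delta_m}\epsilon^{w(\alpha)}z_\alpha x^\alpha,$$

where $\epsilon>0$ is chosen below. Every polynomial of degree at most $m$ equals some $g_z$. On $\Delta_m$, the weight $w$ vanishes at $(m,0)$ and $(m-1,1)$ and is at least one elsewhere. For $\epsilon\le\gamma/n$ we therefore have

$$|g_z-\pi_z|\le\gamma\|z\|_\infty\quad\text{on }\Omega.\tag{4}$$

For a cell with index $t$, the difference $w_t-w$ is affine. Expanding it gives

$$w(\alpha)+e_1\alpha_1+e_2\alpha_2=w_t(\alpha)+e_0,\qquad e_1=3m-1-t_1-t_3,\quad e_2=2m-t_2-t_3,\tag{5}$$

for an integer $e_0$. Both $e_1$ and $e_2$ are positive. The left-hand side is at least one on $\Delta_m$, so evaluating it on the cell shows that $e_0\ge1$. Different cells have different pairs $(e_1,e_2)$, because $t_1+t_2+2t_3\in\{3t_3-1,3t_3\}$ determines $t_3$.

*Inputs.* Assign each row $A_i$ to a cell that supports it. Add to its three entries on that cell positive multiples of $\gamma/(6d)$, each at most $\gamma/6$, to obtain a row $\tilde A_i$. These three entries are now non-zero. Choose the increments row by row so that no two rows assigned to the same cell are proportional. This is possible because, with two increments fixed, each earlier row excludes at most one value of the third.

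A cell has one horizontal and one vertical side. Let $\zeta_1$ and $\zeta_2$ be the ratios of the entries of $\tilde A_i$ along these sides, taken right over left and top over bottom. Then $\zeta^\alpha=\kappa\tilde A_{i\alpha}$ on the cell, for some $\kappa\ne0$. Set

$$x_i=(\epsilon^{e_1}\zeta_1,\ \epsilon^{e_2}\zeta_2),\qquad\lambda_i=\kappa\,\epsilon^{e_0}.$$

By (5),

$$g_z(x_i)/\lambda_i=\tilde A_iz+\kappa^{-1}\sum_{\alpha:\,w_t(\alpha)\ge1}\epsilon^{w_t(\alpha)}\zeta^\alpha z_\alpha .$$

Choose $\epsilon\le\gamma/n$ so small that the inputs are distinct points of $\Omega$ and, for all $i$ and $z$,

$$|g_z(x_i)/\lambda_i-A_iz|\le\gamma\|z\|_\infty,\qquad|\lambda_i|\le\eta/(3M^2).\tag{6}$$

*Kernel and outputs.* Apply Lemma 1 with $G=2nM$ and $\theta=\gamma\min_i|\lambda_i|\le\gamma$. With $b_i'=b_i+\gamma(M+2)$, define

$$y_i=p(x_i)+\lambda_ib_i'-\operatorname{sign}(\lambda_i)\,\bar\delta.$$

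The $i$-th data constraint then reads

$$b_i'-\frac{2\bar\delta}{|\lambda_i|}\ \le\ \frac{f(x_i)-p(x_i)}{\lambda_i}\ \le\ b_i'.\tag{7}$$

By (6), its lower limit is below $-4M^2$. In particular, $f=0$ is feasible when $p=0$ and $b\ge0$.

*From $Z$ to $\mathcal F$.* Let $z\in Z$, so that $\|z\|_\infty\le M$. Lemma 1(b) gives $f$ with $\|f\|_{\mathcal H}<\Gamma$ that is within $\theta$ of $p+g_z$. By (6), the middle term of (7) is within $\gamma(M+1)$ of $A_iz\in[-3M^2,b_i]$. Hence (7) holds strictly. By (4), $|f-p-\pi_z|\le\gamma(M+1)\le\eta$.

*From $\mathcal F$ to $Z$.* Let $f\in\mathcal F$. By Lemma 1(a), it is within $\theta$ of $p+g_z$ for some $z\in\mathbb R^{\Delta_m}$. Then (6) and (7) give

$$Az\le b+\gamma\,(M+3+\|z\|_\infty)\,\mathbf 1.$$

The bound rows yield $\|z\|_\infty\le M+\gamma(4M+\|z\|_\infty)$, so $\|z\|_\infty\le2M$ because $\gamma\le1/6$. Thus $Az\le b+6\gamma M\mathbf 1$, and some $z'\in Z$ satisfies $\|z-z'\|_\infty\le6\gamma M\chi$. Using (4),

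$$|f-p-\pi_{z'}|\le\gamma+2\gamma M+12\gamma M\chi\le\eta\quad\text{on }\Omega.$$

*Bit lengths.* The numbers $\gamma$, $\zeta$ and $\kappa$ have polynomial bit length. Each requirement on $\epsilon$ is met below an explicit rational threshold of polynomial bit length. All exponents are $O(m^2)$, and $m\le d$. Hence $x_i$, $\lambda_i$, $\theta$, $\ell$, $\Gamma$ and the affine map are computable in polynomial time. ∎

### B. Proof of Theorem 1

*The instance.* Let $r$ be the largest even integer with $240(2r+2)\le d$, and let $N=2^{r/2}$. Take $h_i=2^{i-1}$ in Lemma 3, so that $J_r$ consists of the odd integers of modulus below $N^2$. Let $\Pi$ be the set of pairs $(a_r,s_r)$.

The system (2), followed by two scalings, is a two-register program with $2r+2$ steps. We therefore obtain (3) with exactly $d$ samples, where we choose $\rho=N^{-2}$ and $\eta=N^{-m-2}/2$.

The strip $|\xi_1|<1/N$ is a fraction $1/N$ of $\Omega$. Fix a vertical segment of $\Omega$ outside it. On this segment $\xi_1^m\ge N^{-m}$, and $\tau$ ranges over $[-\Lambda,\Lambda]$ with $N\le\Lambda\le N^2$.

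*Part (a).* If $\operatorname{dist}(\tau,J_r)\ge2/N$, then (3) gives $\mathrm C(x)\le-6\eta+\eta\le-\bar\delta$. The remaining values of $\tau$ lie in at most $\Lambda+2$ intervals of length $4/N$, which cover a fraction at most $4/N$ of the segment. So the inequality in (a) fails on a fraction at most $5/N$ of $\Omega$.

*Sign changes.* We use a result of Kalai, Moitra and Valiant [21]: a non-trivial linear combination of $n$ univariate Gaussian densities with distinct variances has at most $2(n-1)$ real zeros.

On the segment, a test of the certifier is a polynomial of degree at most $D$ in the $d+1$ quantities $\xi_2$ and $K_{Xx}$. Such a polynomial has at most $n=(d+2)^D$ monomials. As a function of $\xi_2$ it is analytic, so it either vanishes identically or has finitely many zeros.

Take finitely many points at which its sign strictly alternates. Replace the explicit argument $\xi_2$ by $(e^{\sigma\xi_2}-1)/\sigma$ for a small $\sigma>0$, and multiply by $e^{-\xi_2^2}$. The result is a combination of at most $n$ Gaussians. Perturb their variances slightly to make them distinct. These changes preserve the signs at the chosen points, so the test changes sign at most $2(n-1)$ times.

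Consider an interval on which the earlier answers are constant outside a finite set. One more round splits it into at most $1+2S(n-1)\le2Sn$ intervals of the same kind. The segment thus consists of at most $(2Sn)^L$ intervals, on each of which the decision is constant outside a finite set.

*Part (b).* At $\tau\in J_r$, the approximating function in (3) is at least $2\eta$. It is continuous, so $\mathrm C>0$ in a neighborhood of each such point. Every subinterval of the segment longer than $2/N$ contains such a point in its interior.

Each accepted interval therefore covers a fraction at most $1/N$ of the segment. Integrating over $\xi_1$, the accepted fraction of $\Omega$ is at most $(1+(2Sn)^L)/N$. Both claims follow, since $\log_2N\ge d/960-2$. ∎

### C. Proof of Theorem 2

Let $r=\lfloor d/480\rfloor$. Choose an integer $q$ with $2^{q-r}\ge4R$, and put $\theta_i=2^{2^{r-i}q}$. For a parameter $\omega\in[1,2^{2^rq}]$, consider non-negative values satisfying $u_0\le1$, $v_0\le\omega^2$ and

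$$\theta_iv_i=u_{i-1}+v_{i-1},\qquad u_i\le\theta_iu_{i-1},\qquad u_i\le\theta_i(\theta_iv_i-u_{i-1})\qquad(1\le i\le r).$$

This is a two-register program with $2r$ steps and non-negative right-hand sides. Its last inequality says that $u_i\le\theta_iv_{i-1}$. The smallest feasible $u_r$ is zero. By monotonicity, the largest is $\bar u_r$, where $\bar u_0=1$, $\bar v_0=\omega^2$ and

$$\bar u_i=\theta_i\min(\bar u_{i-1},\bar v_{i-1}),\qquad\bar v_i=(\bar u_{i-1}+\bar v_{i-1})/\theta_i.$$

Apply Lemma 2(a) and Theorem 4 with $p=0$, $\eta=1/(8R)$, and one $M$ valid for the whole range of $\omega$. The outputs $y(\omega)$ are affine in $\omega^2$ and consistent with $f=0$. They therefore trace a segment $Y\subset[-\bar\delta,\bar\delta]^d$. At $x=(1,0)$,

$$|\mathrm C(x)-\mathrm B(x)-\bar u_r|\le1/(4R).\tag{8}$$

We claim that $\bar u_r/\omega$ oscillates. Each step multiplies $\bar u_i\bar v_i$ by a factor in $[1,2]$. The quantity $\psi_i=\frac12\log_2(\bar v_i/\bar u_i)$ satisfies

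$$\psi_0=\log_2\omega,\qquad 0\le\psi_i-\big(|\psi_{i-1}|-2^{r-i}q\big)\le\tfrac12.$$

Take $\omega_j=4^{jq}$ for $0\le j\le2^{r-1}$. Applied in order, the maps $t\mapsto|t|-2^{r-i}$ send $2j$ to $(-1)^j$. Indeed, the first $r-2$ preserve the residue modulo 4 and end in $[-4,4]$. The last two send $0,\pm4$ to $1$, and $\pm2$ to $-1$.

These maps are 1-Lipschitz, so $|\psi_r-(-1)^jq|\le r/2$ at $\omega_j$. Together with $\omega^2\le\bar u_r\bar v_r\le2^r\omega^2$, this gives

$$\big|\log_2(\bar u_r/\omega_j)+(-1)^jq\big|\le r.$$

Thus $\bar u_r\le\omega_j/(4R)$ for even $j$, and $\bar u_r\ge4\omega_j$ for odd $j$. By (8) and the continuity of $\bar u_r$, we have $W(y(\omega))<\omega$ near every even-indexed $\omega_j$, and $W(y(\omega))>\omega$ near every odd-indexed one.

Along the curve $(y(\omega),\omega)$, each test is a polynomial of degree at most $2D$ in $\omega$. Outside a finite set, the decision is therefore constant on each of at most $(2SD+1)^L$ intervals. The alternation requires more than $2^{r-1}$ of them. ∎

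### D. Proof of Theorem 3

We reduce from 3-SAT with $r$ variables and three distinct variables per clause. Assignments are vectors $\sigma\in\{\pm1\}^r$. In both parts we use Lemma 2(b) and (3) with $\eta=2^{-m-1}$. On $Q$ we have $\xi_1^m\ge2\eta$, and $\tau$ ranges over exactly $[-N,N]$.

*Part (a).* Let $N=2^r-1$. The map $\sigma\mapsto\sum_i\sigma_i2^{i-1}$ is a bijection onto the odd integers in $[-N,N]$.

The assignments that falsify a given clause correspond to a set $t+\{\sum\pm2^{i-1}\}$, where $t$ is an integer and the sum runs over the variables outside the clause. Apply Lemma 3 to these powers of two, followed by the affine map $(a,s)\mapsto(a+t,\,s+2ta+t^2)$. This gives a polygon whose function $E$ is the squared distance to that set.

Let $\Pi$ be the convex hull of these polygons over all clauses. It is the projection of a polytope of polynomial size, by Balas's construction [22]: multiply the right-hand sides of each system by a non-negative weight, require the weights to sum to one, and add the outputs. Then $E_\Pi(\tau)$ is the squared distance from $\tau$ to the set of integers that encode falsifying assignments.

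Take $\rho=2$. If the formula is unsatisfiable, then $E_\Pi\le1$ on $[-N,N]$, so $\min_Q\mathrm C\ge\bar\delta$. If it is satisfiable, then $E_\Pi\ge4$ at the integer of a satisfying assignment, so $\min_Q\mathrm C\le-\bar\delta$.

*Part (b).* Take (2) with $h_i=10^i$, and let $N=h_1+\dots+h_r$. For each clause, add the inequality

$$\sum\pm\,a_i/h_i\ge-2,\tag{9}$$

where the sum runs over its three literals with their signs. The polytope contains a point with all $a_i=0$, so it is non-empty. Let $\Pi$ be its projection onto $(a_r,s_r)$. Since $|a_r|\le N$, the minimum of $E_\Pi$ on $[-N,N]$ equals the minimum over the polytope of

$$s_r-a_r^2=\sum_{i=1}^r\big((a_{i-1}+h_i)^2-a_i^2\big).\tag{10}$$

All terms are non-negative, and $|a_{i-1}|\le h_i/9$.

If $\sigma$ satisfies the formula, set $a_i=\sigma_i(a_{i-1}+h_i)$. Each sum in (9) is then at least $8/9-20/9>-2$, and (10) vanishes.

Conversely, suppose that (10) is at most 2 at some feasible point. Then $(a_i/h_i)^2\ge64/81-2/100>4/9$ for every $i$. A clause falsified by the signs of the $a_i$ would have a sum below $-2$, contradicting (9). Hence the formula is satisfiable.

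With $\rho=1$, we obtain $\max_Q\mathrm C\ge\bar\delta$ for satisfiable formulas and $\max_Q\mathrm C\le-\bar\delta$ for unsatisfiable ones. Both reductions take polynomial time by Lemma 2(b) and Theorem 4. ∎
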